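\documentclass[prx]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Problem}[theorem]{Problem}
\newtheorem{Example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Clifford Orbits with Small Bounded-Weight Boltzmann Machines\\ Lie Near Stabilizer Codes with Few Logical Qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stabilizer states have small restricted Boltzmann machine (RBM) representations, and they keep them under every Clifford circuit. We prove a converse. Let the size of an RBM bound its number of neurons and the real parts of its parameters, including the logarithm of its normalization. Suppose that every Clifford image of a state has an exact RBM of size at most $M$. Then the state is within distance $1/M$ of a superposition of $M^{O(1)}$ vectors from a single stabilizer basis, and this superposition belongs to a stabilizer code with $O(\log^7M)$ logical qubits. The two conclusions tolerate sufficiently small errors, respectively inverse polynomial and inverse quasi-polynomial in $M$. We also show that an exact RBM for a typical Clifford image of any state has size exponential in the stabilizer R\'enyi entropy. The proofs allow complex weights and arbitrary connectivity, and use no complexity assumption.
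\end{abstract}
\maketitle

\section{Introduction}

A compact description of a many-body state is useful for simulation when it stays compact as the state evolves. For matrix product states, entanglement tells us when this happens. For neural network states, and in particular for the restricted Boltzmann machine (RBM) of Carleo and Troyer~\cite{CT}, the corresponding question is much less understood.

Many exact results on RBM states concern the stabilizer formalism. After constructions for the toric code, graph states and surface codes~\cite{Deng,GD,Jia}, Zhang, Jia, Wu and Guo~\cite{ZJWG} and Lu, Gao and Duan~\cite{LGD} showed that every $n$-qubit stabilizer state is an RBM state with $O(n^2)$ hidden neurons. Pei and Clark reduced this to a linear number~\cite{PC}, and Chen, Yan and Cui treated arbitrary toric code ground states~\cite{CYC}.

These constructions were meant as a step toward classical simulation. Ref.~\cite{ZJWG} proposes to bring measurements and other operations into the RBM framework, so that the framework contains a whole error-correcting code. Ref.~\cite{LGD} suggests that RBMs may extend the Gottesman--Knill theorem to a larger, unknown family. Existing RBM circuit simulators handle Hadamard gates by variational refitting~\cite{JBC}. All three lead to the same question: which states, besides stabilizer states, keep a small RBM under stabilizer operations?

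Earlier lower bounds do not answer it. Martens \emph{et al.}~\cite{Martens} proved an exponential bound for real RBMs with bounded weights and a specific distribution built from the inner product function. Gao and Duan~\cite{GD} proved a bound for a specific state under a complexity assumption. Recent Fourier criteria~\cite{Wang,Paul} apply more widely, but the RBM converse in Ref.~\cite{Paul} assumes bounded connectivity. Numerical work finds that nonstabilizerness, or magic, tends to make states harder to learn~\cite{Keeble,ElRey}. Magic alone cannot be the obstruction, since RBM states can have an extensive amount of it~\cite{Sini}.

In this work we answer the question for arbitrary pure states and RBMs with bounded parameters, up to a small perturbation of the state and a polynomial loss in the number of logical qubits. Code states with few logical qubits keep small RBMs, and every state that keeps small, sufficiently accurate RBMs is close to such a code state. The proof isolates three obstructions: high stabilizer R\'enyi entropy, a large total weight on tiny amplitudes, and an embedded $W$ state. A state that avoids all three is close to a small code.

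Section~\ref{sec:pre} gives the definitions and states the results. Section~\ref{sec:upper} constructs RBMs for code states. Section~\ref{sec:corr} derives an inequality obeyed by every RBM, and Section~\ref{sec:conv} uses it to prove the converse. We close with open directions.

\section{Preliminary Notions}
\label{sec:pre}

An RBM with $n$ visible and $m$ hidden neurons is a function on $\{0,1\}^n$ of the form
\begin{equation}
\Phi(v)=e^{\theta_0(v)}\prod_{j=1}^m\bigl(1+e^{\theta_j(v)}\bigr),\qquad
\theta_j(v)=b_j+\sum_iW_{ij}v_i ,
\end{equation}
with complex parameters. The term $\theta_0$ contains the visible biases and the normalization. The \emph{size} of $\Phi$ is the largest of $2$, $n$, $m$ and the numbers $|\Re b_j|$, $|\Re W_{ij}|$ for $0\le j\le m$.

A state $\phi$, always a unit vector, is \emph{$(M,\delta)$-representable} if some RBM of size at most $M$ satisfies
\begin{equation}
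\sum_v\bigl(|\Phi(v)|-|\phi(v)|\bigr)^2\le\delta^2 .
\end{equation}
Only moduli are compared. Our lower bounds therefore remain valid if an arbitrary second network supplies the phases.

A \emph{Clifford image} of $\psi$ is a state $C\psi$ with $C$ an $n$-qubit Clifford unitary. These states form the \emph{Clifford orbit}. A \emph{stabilizer basis} is the image of the computational basis under one Clifford unitary. A stabilizer code with $k$ logical qubits is the image of $(\mathbb C^2)^{\otimes k}\otimes|0^{n-k}\rangle$ under a Clifford unitary~\cite{NC}. The least $k$ for which such a code contains $\psi$ is the stabilizer nullity $\nu(\psi)$~\cite{BCHK}. We also use
\begin{equation}
\eta(\psi)=2^{-n}\sum_{P\in\{I,X,Y,Z\}^{\otimes n}}\langle\psi|P|\psi\rangle^4\in[2^{-n},1].
\end{equation}
The stabilizer R\'enyi entropy~\cite{LOH} is $\log(1/\eta)$. Here $\log$ has base two, and $f\lesssim g$ means that $f$ is at most an absolute constant times $g$.

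\begin{Problem}\label{prob}
For which states does the entire Clifford orbit have small RBMs?
\end{Problem}

\begin{theorem}[Converse]\label{thm:main}
There is an absolute constant $c$ with the following property. Suppose that every Clifford image of $\psi$ is $(M,\delta)$-representable.
\begin{enumerate}
\item[(a)] If $\delta\le M^{-c}$, then $\|\psi-\psi'\|\le1/M$ for a state $\psi'$ that is a superposition of at most $M^c$ vectors from one stabilizer basis.
\item[(b)] If $\delta\le2^{-c\log^7M}$, and in particular if $\delta=0$, then $\psi'$ can also be taken in a stabilizer code with at most $c\log^7M$ logical qubits.
\end{enumerate}
\end{theorem}

\begin{theorem}[Typical Clifford images]\label{thm:typ}
For every state $\psi$, the fraction of Clifford unitaries $C$ for which $C\psi$ is $(M,\delta)$-representable is
\[
\lesssim M^2\bigl(\eta(\psi)^{1/16}+\delta^{1/2}\bigr).
\]
\end{theorem}

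The proofs use two known results.

\emph{Design property}~\cite{Webb,Zhu}. The Clifford group is a unitary $3$-design. In particular, for every state $\psi$ and string $x$, we have $\E_C\,(2^n|(C\psi)(x)|^2)^3\le6$.

\emph{Inverse theorem}~\cite{ABD,BDH}. There is an absolute constant $c_0$ such that every state $\psi$ satisfies $|\langle\phi|\psi\rangle|^2\gtrsim\eta(\psi)^{c_0}$ for some stabilizer state $\phi$. This is Theorem~1.3 of Ref.~\cite{ABD}, where $\eta$ appears as the eighth power of the Gowers-$3$ norm. It rests on the polynomial Freiman--Ruzsa theorem~\cite{GGMT}.

\section{RBM Representation for Codes with Few Logical Qubits}
\label{sec:upper}

We begin with the easy direction, a short extension of Refs.~\cite{ZJWG,CYC}.

\begin{proposition}\label{prop:upper}
Let $\psi$ belong to a stabilizer code with $k$ logical qubits, and let $0<\varepsilon\le1/2$. The code contains a state $\psi'$ with $\|\psi-\psi'\|\le\varepsilon$ such that every Clifford image of $\psi'$ equals an RBM, phases included, of size
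\[
O\bigl(n^2+2^k(k^2+\log(1/\varepsilon))\bigr).
\]
\end{proposition}

\begin{proof}
Add to $\psi$ a uniformly random vector from the ball of radius $\varepsilon/2$ in the code space. The overlap of the sum with a fixed unit vector of the code has modulus below $\gamma$ with probability at most $2^k(2\gamma/\varepsilon)^2$. The code contains $2^{O(k^2)}$ stabilizer states up to phase. A union bound and normalization give $\psi'$ within $\varepsilon$ of $\psi$ whose overlaps with all of them have modulus at least $e^{-L}$, where $1\le L\lesssim k^2+\log(1/\varepsilon)$.

A Clifford image $\phi$ of $\psi'$ lies in another code with $k$ logical qubits. In the standard form of that code, each logical $Z$ operator is a product of physical $Z$ operators~\cite{NC}. The logical basis label is therefore a linear function $\ell(v)\in\F_2^k$, and
\begin{equation}
\phi(v)=2^{k/2}f(\ell(v))\,\phi_+(v),\qquad e^{-L}\le|f|\le1 .
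\end{equation}
Here $f$ lists the logical amplitudes and $\phi_+$ is the logical state $|+\rangle^{\otimes k}$. The latter is a stabilizer state, and the construction of Refs.~\cite{ZJWG,LGD} gives it an RBM of size $O(n^2)$.

Expand a logarithm of $f$ as $\ln f(z)=\sum_s\gamma_s(-1)^{s\cdot z}$, with $|\gamma_s|\lesssim L$. The sign $\chi=(-1)^{s\cdot\ell(v)}$ is the exponential of $i\pi$ times a linear form in $v$. Hence
\[
e^{\gamma\chi}=\cosh\gamma\,(1+\chi\tanh\gamma)
\]
costs one hidden neuron. If $|\Re\gamma|\ge1$, then $\ln|\tanh\gamma|=O(1)$ and $\ln|\cosh\gamma|=O(|\gamma|)$. Each $\gamma_s$ is a sum of two such numbers of modulus $O(L)$. We thus add $2^{k+1}$ neurons and change $\Re b_0$ by $O(2^kL)$.
\end{proof}

\section{A Correlation Bound for RBM States}
\label{sec:corr}

We show that the logarithm of an RBM modulus correlates poorly with pseudorandom functions. This is the discrepancy method for threshold circuits~\cite{Hajnal}, which was brought to real RBMs in Ref.~\cite{Martens}. Complex RBMs can vanish, so we must also control the singularities of the logarithm.

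For a real function $\Delta$ on $\F_2^r$, the norms $\|\Delta\|_p$ refer to the uniform probability measure, and $\widehat\Delta(s)=\E_x\Delta(x)(-1)^{s\cdot x}$. Split $x=(x_1,x_2)$ into its first $\lfloor r/2\rfloor$ bits and the rest. Define the norms
\begin{align}
\|\Delta\|_\square^4&=\E\,\Delta(x_1,x_2)\Delta(x_1',x_2)\Delta(x_1,x_2')\Delta(x_1',x_2'),\\
\|\Delta\|_U^4&=\sum_s\widehat\Delta(s)^4 .
\end{align}
We write $L_\tau(s)=\ln\max(s,\tau)$ and $\delta'=\delta+e^{-M}$.

\begin{lemma}\label{lem:box}
Let $\phi$ be $(M,\delta)$-representable, let $2\le r\le n$, and put $X(x)=2^{r/2}|\phi(x,0^{n-r})|$. Let $e^{-M}\le\tau\le1$, and suppose that $\Delta\le0$ wherever $X<2\tau$. Then
\[
\E[\Delta\,L_\tau(X)]\lesssim M^4\bigl(\|\Delta\|_\square+\delta'\|\Delta\|_2/\tau\bigr).
\]
\end{lemma}

\begin{proof}
Let $\Phi$ be the RBM and $Y(x)=2^{r/2}|\Phi(x,0)|$, so that $\|X-Y\|_2\le\delta$. Write $\theta_j(x,0)=\alpha_j(x_1)+\beta_j(x_2)$, with both real parts bounded in modulus by $M^2$. Then
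\[
Y^2=e^{A}\prod_{j=1}^ms_j,\qquad s_j=\bigl|e^{-\alpha_j(x_1)}+e^{\beta_j(x_2)}\bigr|^2\le4e^{2M^2},
\]
where $A$ is a function of $x_1$ plus a function of $x_2$, each of modulus $O(M^3)$.

Let $K$ be a large constant multiple of $M^3$, and truncate the integral formula for the logarithm:
\[
\Lambda(s)=\int_{e^{-2K}}^{e^{2K}}\frac{e^{-t}-e^{-ts}}{t}\,dt,\qquad
F=\frac12\Bigl(A+\sum_j\Lambda(s_j)\Bigr).
\]
The function $\Lambda$ is increasing and $|\Lambda|\le4K$. For $e^{-K}\le s\le e^K$, each omitted end of the integral contributes at most $e^{-K}$, so $|\Lambda(s)-\ln s|\le2e^{-K}$.

If all $s_j\ge e^{-K}$, then $|F-\ln Y|\le e^{-M}$. Otherwise both $F$ and $\ln Y$ are at most $-K/2+O(M^3)<\ln\tau$. Thus $D=L_\tau(Y)-F$ satisfies
\begin{equation}\label{eq:D}
-e^{-M}\le D\lesssim M^4\ \text{ everywhere},\qquad |D|\le e^{-M}\ \text{ where }Y\ge\tau .
\end{equation}

For complex $p,q$, the Gaussian $e^{-t|p+q|^2}$ is an average of $e^{i\Re(\bar\zeta p)}e^{i\Re(\bar\zeta q)}$ over a Gaussian $\zeta\in\mathbb C$. Consequently $F$ is an integral of products $f(x_1)g(x_2)$ with $|f|,|g|\le1$, against a signed measure of total variation $O(M^4)$. Two applications of Cauchy--Schwarz give $|\E\,\Delta fg|\le\|\Delta\|_\square$. Hence $|\E\,\Delta F|\lesssim M^4\|\Delta\|_\square$.

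By Eq.~\eqref{eq:D} and the sign condition, $\Delta D\le e^{-M}|\Delta|$ except where $Y<\tau$ and $X\ge2\tau$. That set has probability at most $\delta^2/\tau^2$, so $\E\,\Delta D\lesssim M^4\delta'\|\Delta\|_2/\tau$. Finally, $L_\tau$ is $(1/\tau)$-Lipschitz, so replacing $Y$ by $X$ costs at most $\delta\|\Delta\|_2/\tau$.
\end{proof}

CNOT circuits allow us to replace the box norm by the Fourier norm.

\begin{lemma}\label{lem:GL}
For $r\ge2$ and uniformly random $g\in\mathrm{GL}_r(\F_2)$,
\[
\E_g\|\Delta\circ g\|_\square\lesssim\|\Delta\|_U+2^{-r/8}\|\Delta\|_3 .
\]
\end{lemma}

\begin{proof}
Put $\Gamma(h,k)=\E_z\Delta(z)\Delta(z+h)\Delta(z+k)\Delta(z+h+k)$. Its mean over all pairs is $\|\Delta\|_U^4$, and it is nonnegative on linearly dependent pairs. We have $\E_g\|\Delta\circ g\|_\square^4=\E\,\Gamma(h,k)$ with $h=g(x_1+x_1',0)$ and $k=g(0,x_2+x_2')$.

When both vectors are nonzero, they form a uniformly random linearly independent pair. This case contributes $O(\|\Delta\|_U^4)$. Exactly one vanishes with probability $O(2^{-r/2})$, and the conditional mean is then at most $2\|\Delta\|_2^4$. The case where both vanish contributes $2^{-r}\|\Delta\|_4^4\le2^{-2r/3}\|\Delta\|_3^4$, because $\|\Delta\|_\infty\le2^{r/3}\|\Delta\|_3$. Jensen's inequality completes the proof.
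\end{proof}

Call $X(x)=2^{r/2}|\phi(x,0)|$ a \emph{slice} of $\psi$ when $\phi$ is a Clifford image of $\psi$ and $r\ge2$. If $X$ is a slice, so is $X\circ g$. For every Clifford image $\phi$ and injective affine map $A:\F_2^r\to\F_2^n$, the function
\begin{equation}\label{eq:slice}
X(x)=\Bigl|\sum_{y\in\F_2^r}\phi(Ay)(-1)^{x\cdot y}\Bigr|
\end{equation}
is also a slice. To see this, send $Ay$ to $(y,0)$ by NOT and CNOT gates, and then apply $r$ Hadamard gates.

Suppose that every Clifford image of $\psi$ is $(M,\delta)$-representable. For any slice $X$, and any $\tau$ and $\Delta$ as in Lemma~\ref{lem:box}, the two lemmas give
\begin{equation}\label{eq:test}
\E[\Delta\,L_\tau(X)]\lesssim M^4\Bigl(\|\Delta\|_U+2^{-r/8}\|\Delta\|_3+\frac{\delta'}{\tau}\|\Delta\|_2\Bigr).
\end{equation}

\section{The Converse for an Arbitrary State}
\label{sec:conv}

\subsection{High stabilizer entropy}

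\begin{proof}[Proof of Theorem~\ref{thm:typ}]
The case $n=1$ is trivial, so let $N=2^n\ge4$. For a uniformly random Clifford unitary $C$, put
\[
X=\sqrt N\,|C\psi|,\qquad\Delta=X^2-1,\qquad D_C=\|\Delta\|_2^2 .
\]
The Fourier coefficients of $\Delta$ are $\widehat\Delta(0)=0$ and $\widehat\Delta(s)=\langle C^\dagger Z^sC\rangle$ for $s\ne0$, with expectations taken in $\psi$.

Up to sign, a given nonidentity Pauli operator occurs among the $C^\dagger Z^sC$ with probability $1/(N+1)$. Two distinct commuting ones both occur with probability $1/[(N+1)(N/2+1)]\le2/N^2$. The completeness of the Pauli basis gives
\[
\sum_P\langle P\rangle^2=N,\qquad\sum_Q\langle Q\rangle\langle PQP\rangle=N\langle P\rangle^2 .
\]
It follows that $\sum_{PQ=QP}\langle P\rangle^2\langle Q\rangle^2=N^2(1+\eta)/2$. Therefore
\begin{equation}
\E_C\|\Delta\|_U^4\le\eta,\qquad \E D_C=\frac{N-1}{N+1},\qquad\E D_C^2\le1+2\eta .
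\end{equation}
Since $\eta\ge1/N$, the variance of $D_C$ is at most $6\eta$.

The design property gives $\E_C\|\Delta\|_3\lesssim1$ and $\E_{C,x}\Delta^2(X^2+1)\le6$. The distribution of $C$ is invariant under CNOT circuits, so Lemma~\ref{lem:GL} gives $\E_C\|\Delta\|_\square\lesssim\eta^{1/8}$.

Take $\tau=1/2$. The sign condition of Lemma~\ref{lem:box} holds, and
\[
\Delta\,L_\tau(X)\ge\frac{\Delta^2}{2(X^2+1)} .
\]
For $X\ge1/2$ this follows from $(s-1)\ln s\ge2(s-1)^2/(s+1)$, and for $X<1/2$ it follows from $\ln2>1/2$.

Let $\mathcal B$ be the event that $C\psi$ is $(M,\delta)$-representable. By Cauchy--Schwarz and Lemma~\ref{lem:box},
\[
\tfrac12\Pr(\mathcal B)-\sqrt{6\eta}\le\E_{C,x}[1_{\mathcal B}\Delta^2]
\le\bigl(12\,\E_{C,x}[1_{\mathcal B}\Delta L_\tau(X)]\bigr)^{1/2}
\lesssim M^2(\eta^{1/8}+\delta')^{1/2}.
\]
As $e^{-M}\le2^{-n}\le\eta$, the theorem follows.
\end{proof}

\subsection{Tiny amplitudes}

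The next two steps use the random diagonal Clifford unitary with entries
\[
\omega(y)=i^{\sum_ja_jy_j}(-1)^{\sum_{j<l}q_{jl}y_jy_l},
\]
where $a_j\in\mathbb Z_4$ and $q_{jl}\in\F_2$ are independent and uniform. We have $\E\,\omega(y)^2=0$ for $y\neq0$. For any coefficients $c_y$,
\begin{equation}\label{eq:mom}
\E\Bigl|\sum_yc_y\omega(y)\Bigr|^2=\sum_y|c_y|^2,\qquad
\E\Bigl|\sum_yc_y\omega(y)\Bigr|^4\le2\Bigl(\sum_y|c_y|^2\Bigr)^2 .
\end{equation}
For the fourth moment, consider $\omega(y)\omega(y')\overline{\omega(z)\omega(z')}$. Its average over the $a_j$ vanishes unless $y+y'=z+z'$ over the integers. On the coordinates where this sum is one, averaging over the $q_{jl}$ requires that $y_j=y_l$ exactly when $z_j=z_l$. So only terms with $\{y,y'\}=\{z,z'\}$ survive.

We now show that one large amplitude forces the state to be nearly sparse. We thin out the other amplitudes by random linear hashing, as in Ref.~\cite{VV}, until the logarithm is almost linear in them.

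\begin{lemma}\label{lem:dust}
Fix $a\ge1$, put $b=56a+176$, and let $M$ be sufficiently large in terms of $a$. Suppose that every Clifford image of $\psi$ is $(M,M^{-b})$-representable and that $|\psi(0)|\ge M^{-a}$. Then
\[
\sum_{y:\,|\psi(y)|<M^{-b}}|\psi(y)|^2\le\frac1{4M^2}.
\]
\end{lemma}

\begin{proof}
Choose the global phase so that $\alpha=\psi(0)>0$. Put $\sigma=M^{-b}$, and call $y$ \emph{light} if $|\psi(y)|<\sigma$. The weight of a set of strings is the sum of $|\psi(y)|^2$ over it. Suppose that the light strings have weight $\beta^2>1/(4M^2)$. Then $2^n\ge\beta^2/\sigma^2$, so we can choose $r$ with
\[
\tfrac13M^{-6a-14}\le\rho:=\frac{2^r-1}{2^n-1}\le M^{-6a-14},\qquad2^r\ge M^b .
\]

Let $V\subseteq\F_2^n$ be a uniformly random subspace of dimension $r$. It contains a given nonzero string with probability $\rho$, and two distinct ones with probability at most $\rho^2$. Its light strings therefore have weight of mean $\rho\beta^2$ and variance at most $\rho\sigma^2\beta^2$. By Chebyshev's and Markov's inequalities, we can fix $V$ whose light strings have weight at least $\rho\beta^2/2$, while $V\setminus\{0\}$ has weight at most $2\rho$.

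Identify $V$ with $\F_2^r$ and define
\[
B(x)=\sum_{y\in V\setminus\{0\}}\psi(y)\omega(y)(-1)^{x\cdot y}.
\]
Let $H$ be the real part of the same sum restricted to light strings. By Eq.~\eqref{eq:slice}, $X=|\alpha+B|$ is a slice. Averaging over both $x$ and $\omega$, we have
\begin{equation}\label{eq:BH}
\E H=0,\qquad\E[H\Re B]\ge\rho\beta^2/4,\qquad\E|B|^4+\E H^4\lesssim\rho^2 .
\end{equation}

Take $\tau=\alpha/4$ and $\Delta=H\,1_{|B|\le\alpha/2}$. This function vanishes where $X<2\tau$. Where $|B|\le\alpha/2$,
\[
L_\tau(X)=\ln\alpha+\frac{\Re B}{\alpha}+O\Bigl(\frac{|B|^2}{\alpha^2}\Bigr).
\]
Moreover, $|H-\Delta|\le|H|(2|B|/\alpha)^j$ for both $j=1$ and $j=2$. Use $j=2$ for the constant term and $j=1$ for the linear term. With $|\ln\alpha|\le1/\alpha$, Eq.~\eqref{eq:BH} and H\"older's inequality, we obtain
\[
\E_{\omega,x}[\Delta L_\tau(X)]\ge\rho\beta^2/4-O(\rho^{3/2}\alpha^{-3}).
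\]

The Fourier coefficients of $H$ have modulus at most $\sigma$, and $\|H\|_2\le1$. Thus $\|H\|_U\le\sigma^{1/2}$. The Hausdorff--Young and H\"older inequalities give
\[
\E_\omega\|H-\Delta\|_U\le\E_\omega\|H-\Delta\|_{4/3}\lesssim\rho^{3/2}\alpha^{-2}.
\]
Also $\E_\omega\|\Delta\|_3\lesssim1$. Averaging Eq.~\eqref{eq:test} over $\omega$ now yields
\[
\rho\beta^2\lesssim M^4\bigl(\rho^{3/2}\alpha^{-3}+\sigma^{1/2}+2^{-r/8}+\delta'/\alpha\bigr)\lesssim\rho M^{-3}.
\]
For large $M$ this contradicts $\beta^2>1/(4M^2)$.
\end{proof}

\subsection{Embedded $W$ states}

A sparse state can still have large nullity, as $W_n=n^{-1/2}\sum_j|0\cdots1_j\cdots0\rangle$ shows. We first rule out approximate $W$ states, and then find one inside any state whose large amplitudes span a large space. In this subsection, binary strings are identified with their supports.

Fix an absolute constant $0<\kappa\le1/2$ such that
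\begin{equation}\label{eq:kappa}
\ln(1/\kappa)\ge1+26\sum_{s\in\mathbb Z\setminus\{0\}}\frac{\ln(|s|+1)}{s^2}.
\end{equation}
We say that $\psi$ \emph{contains $W_t$ with amplitude $z$} if some Clifford image $\phi$ satisfies
\begin{equation}\label{eq:W}
\sum_{j=1}^t|\phi(\{j\})-z|+\sum_{S\subseteq\{1,\dots,t\},\ |S|\ge3}|\phi(S)|\le\kappa|z| .
\end{equation}

\begin{lemma}\label{lem:W}
Suppose that every Clifford image of $\psi$ is $(M,\delta)$-representable. If $\psi$ contains $W_t$ with amplitude $z$, where $t\ge4$ is even and $\kappa|z|\ge e^{-M}$, then
\[
1/t\lesssim M^4\bigl(2^{-t/10}+\delta'/|z|\bigr).
\]
\end{lemma}

\begin{proof}
For $\xi\in\{\pm1\}^t$, put $s=\sum_j\xi_j$. By Eq.~\eqref{eq:W}, we have $|z|\le2$ and
\[
X(\xi):=\Bigl|\sum_{S\subseteq\{1,\dots,t\},\ |S|\text{ odd}}\phi(S)\prod_{j\in S}\xi_j\Bigr|=|z|\,|s+R(\xi)|,\qquad|R|\le\kappa .
\]
The odd sets form an affine space, so the restriction of $X$ to $\xi_t=1$ is a slice on $t-1$ bits. Take $\tau=\kappa|z|$ and
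\[
\Delta(\xi)=-\cos\frac{\pi s}4\,\Bigl(\frac{\sin(\pi s/16)}{\pi s/16}\Bigr)^2,
\]
with value $-1$ at $s=0$. Both $X$ and $\Delta$ are invariant under $\xi\mapsto-\xi$. The expectations and norms in Eq.~\eqref{eq:test} can therefore be computed on the full cube. Since $s$ is even, $X<2\tau$ only when $s=0$, and the sign condition holds.

The ratio $\sin(\pi s/16)/(\pi s/16)$ is the average of $e^{iws}$ over $|w|\le\pi/16$. Hence $-\Delta$ is an average of functions $\cos(ws)$ with $\pi/8\le w\le3\pi/8$. For $e^{iws}=\prod_j(\cos w+i\xi_j\sin w)$, the fourth powers of the moduli of the Fourier coefficients sum to $(\cos^4w+\sin^4w)^t\le(3/4)^t$. Thus
\[
|\E\Delta|\le\|\Delta\|_U\le2^{-t/10},\qquad|\Delta|\le\min(1,26/s^2).
\]

The function $L_\tau(X)-\ln|z|$ equals $\ln\kappa$ when $s=0$, and otherwise lies between $0$ and $\ln(|s|+1)$. Zero is the most probable value of $s$, so Eq.~\eqref{eq:kappa} gives
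\[
\E\bigl[\Delta\,(L_\tau(X)-\ln|z|)\bigr]\ge\Pr(s=0)\ge\frac1{t+1}.
\]
Since $\bigl|\ln|z|\bigr|\le M$, the claim follows from Eq.~\eqref{eq:test}.
\end{proof}

The next lemma does not involve RBMs. An unweighted analogue is the theorem of Nelson and Norin that a matroid with large rank and few elements has a large independent flat~\cite{NN}. Here we must also equalize the amplitudes and control exponentially many small ones.

\begin{lemma}\label{lem:extract}
There is an absolute constant $c_1$ with the following property. Let $0<\sigma\le1$, $d=\lceil\log(4/\sigma^2)\rceil$ and $T\ge c_1d^2t^5$. If $T$ linearly independent strings satisfy $|\psi(y)|\ge\sigma$, then $\psi$ contains $W_t$ with an amplitude $z$ such that $|z|\ge\sigma2^{-T/2-1}$.
\end{lemma}

\begin{proof}
After a CNOT circuit, the given strings are $\{1\},\dots,\{T\}$. Write $\mu(J)=|\psi(J)|^2$.

\emph{Step 1: suppressing large sets.} For a uniformly random $I\subseteq\{1,\dots,T\}$, the sum $\sum_{J\subseteq I}\mu(J)2^{|J|}$ has mean at most one. We can thus fix $I$ with $|I|\ge T/2$ for which this sum is at most four. From now on, $J$ ranges over subsets of $I$.

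For $i\in I$, let $m_i=\sum_{J\ni i}\mu(J)\in[\sigma^2,1]$. Under the distribution $\mu(J)/m_i$ on sets containing $i$, the mean of $2^{|J|}$ is at most $2^d$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\sum_{J\ni i}\mu(J)|J|\le d\,m_i,\qquad\sum_{J\ni i}\mu(J)2^{|J|/d}\le2m_i .
\end{equation}
At most $d$ dyadic intervals cover $[\sigma^2,1]$. So there are $w\ge\sigma^2$ and $I'\subseteq I$, with $|I'|\ge T/(2d)$, such that $w\le m_i\le2w$ on $I'$.

\emph{Step 2: isolating single excitations.} Set
\[
\lambda=128t^2/\kappa,\qquad p=\frac1{2d\lambda},\qquad u=p|I'|\ge\frac{T}{4d^2\lambda}.
\]
Form $Q\subseteq I'$ by keeping each index independently with probability $p$. With an independent random $\omega$, define
\[
c_S=\sum_{J:\,J\cap Q=S}\psi(J)\omega(J),\qquad S\subseteq Q .
\]
Then $\E_\omega|c_S|^2=\mu_Q(S)$, where $\mu_Q(S)=\sum_{J\cap Q=S}\mu(J)$. Call $i\in Q$ \emph{good} if $w/4\le|c_{\{i\}}|^2\le32w$, and let $G$ be the number of good indices.

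Condition on $i\in Q$. By Eq.~\eqref{eq:jensen}, the nonnegative quantity $m_i-\mu_Q(\{i\})$ has mean at most $pd\,m_i\le m_i/4$. Hence $w/2\le\mu_Q(\{i\})\le2w$ with probability at least $1/2$. Fix such a $Q$. By Eq.~\eqref{eq:mom} and the Paley--Zygmund inequality, $|c_{\{i\}}|^2$ is at least half its mean with probability at least $1/8$. It exceeds $16$ times its mean with probability at most $1/16$. Altogether, $\E G\ge u/32$.

To control the other coefficients, put $Z=\sum_{\emptyset\ne S\subseteq Q}\lambda^{|S|-1}|c_S|^2$. Since $1+p\lambda\le2^{1/d}$, Eq.~\eqref{eq:jensen} gives
\[
\E Z\le\sum_{i\in I'}p\sum_{J\ni i}\mu(J)(1+p\lambda)^{|J|}\le4wu .
\]
Thus $\E[G-Z/(256w)]\ge u/64$. We can therefore fix $Q$ and $\omega$ with $G\ge u/64$ and $Z\le256wG$.

\emph{Step 3: equalizing the amplitudes.} Partition the complex disc of radius $\sqrt{32w}$ into $O(t^2)$ cells of diameter at most $\kappa\sqrt w/(4t)$. Sort the good indices by the cell containing $c_{\{i\}}$, and split each class into disjoint groups of size $t$. Only $O(t^3)$ indices are left over, whereas $G\gtrsim c_1t^3$. For large $c_1$ there are at least $G/(2t)$ groups. One of them, $Q'$, satisfies
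\[
\sum_{\emptyset\ne S\subseteq Q'}\lambda^{|S|-1}|c_S|^2\le512wt .
\]
By Cauchy--Schwarz,
\[
\sum_{S\subseteq Q',\,|S|\ge3}|c_S|\le\Bigl(512wt\sum_{j\ge3}t^j\lambda^{1-j}\Bigr)^{1/2}\le\frac{32t^2\sqrt w}\lambda=\frac{\kappa\sqrt w}4 .
\]
Let $z_0$ be any one of the $c_{\{i\}}$ with $i\in Q'$. Then $|z_0|\ge\sqrt w/2$ and $\sum_{i\in Q'}|c_{\{i\}}-z_0|\le\kappa\sqrt w/4$.

Finally, apply $\omega$ to $\psi$, followed by Hadamard gates on $I\setminus Q$. The resulting state has amplitude $2^{-|I\setminus Q|/2}c_S$ on each $S\subseteq Q$. After we move $Q'$ to the first $t$ positions, Eq.~\eqref{eq:W} holds with $z=2^{-|I\setminus Q|/2}z_0$.
\end{proof}

\subsection{Proof of the converse and its consequences}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Representability is preserved when $M$ increases. Replacing $M$ by a fixed power and adjusting $c$, we may assume that $M$ exceeds any absolute constant required below.

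(a) In Theorem~\ref{thm:typ} the fraction equals one, so $\eta(\psi)\gtrsim M^{-32}$. By the inverse theorem, $\psi$ has overlap of modulus at least $M^{-a}$ with a stabilizer state, for an absolute constant $a$. The hypothesis and conclusion are Clifford invariant, so we may take that state to be $|0^n\rangle$.

Apply Lemma~\ref{lem:dust} and put $\sigma=M^{-b}$. The set $\mathcal A=\{y:|\psi(y)|\ge\sigma\}$ has at most $M^{2b}$ elements, and its complement has weight at most $1/(4M^2)$. The normalized restriction $\psi'$ of $\psi$ to $\mathcal A$ is within $1/M$ of $\psi$.

(b) Take $t=2\lceil25\log M\rceil$ and $T=\lceil c_1d^2t^5\rceil=O(\log^7M)$, with $d$ as in Lemma~\ref{lem:extract}. Suppose that $\mathcal A$ contains $T$ linearly independent strings. Then $\psi$ contains $W_t$ with $|z|\ge2^{-O(\log^7M)}$. For large $M$ and $c$, we have $\kappa|z|\ge e^{-M}$ and $\delta'/|z|\le M^{-5}$. Lemma~\ref{lem:W} gives $1/\log M\lesssim1/M$, which is false for large $M$.

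So $\mathcal A$ spans a space of dimension $k<T$. A CNOT circuit sends this space to $\F_2^k\times\{0\}$, and hence $\nu(\psi')\le k$.
\end{proof}

Let $R(\psi)$ be the infimum of those $M$ for which all Clifford images of $\psi$ are $(M,0)$-representable. Let $R_\varepsilon(\psi)$ and $\nu_\varepsilon(\psi)$ be the infima of $R$ and $\nu$ over states within distance $\varepsilon$ of $\psi$. Our answer to Problem~\ref{prob} is the following two-sided comparison.

\begin{corollary}\label{cor:eq}
For every $n$-qubit state and $0<\varepsilon\le1/2$,
\[
\log R_{2\varepsilon}\lesssim\nu_\varepsilon+\log(n/\varepsilon),\qquad
\nu_{2\varepsilon}\lesssim\log^7(R_\varepsilon/\varepsilon).
\]
\end{corollary}

\begin{proof}
The first bound follows from Proposition~\ref{prop:upper}. For the second, take $M=R_\varepsilon/\varepsilon$, and apply Theorem~\ref{thm:main}(b) to a state within $\varepsilon$ of $\psi$ that has $R<M$.
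\end{proof}

Pauli measurements alone impose the same restriction.

\begin{corollary}\label{cor:meas}
Suppose that every state reachable from $\psi\otimes|0\rangle$ by a sequence of Pauli measurements is $(M,0)$-representable. Then both conclusions of Theorem~\ref{thm:main} hold for $\psi$.
\end{corollary}

\begin{proof}
Measure $P\otimes X$, $I\otimes Y$ and $I\otimes Z$ in turn. The outcomes $+1,-1,+1$ have positive probability and leave $e^{i\pi P/4}\psi\otimes|0\rangle$. These rotations generate the Clifford group up to phases. Fixing the last visible neuron to zero therefore gives an RBM for the modulus of each $C\psi$.
\end{proof}

\begin{Example}[Magic states]
Let $\psi=|T\rangle^{\otimes k}\otimes|0^{n-k}\rangle$, where $|T\rangle=(|0\rangle+e^{i\pi/4}|1\rangle)/\sqrt2$. This product state has $\eta=(3/4)^k$. Take $\delta=2^{-n}$. By Theorem~\ref{thm:typ}, all but an $O(2^{-k/200})$ fraction of its Clifford images require size greater than $2^{k/100}$. By Proposition~\ref{prop:upper}, size $O(2^kn^2)$ always suffices. At this accuracy, the orbit has RBMs of polynomial size exactly when $k=O(\log n)$.
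\end{Example}

\begin{Example}[The $W$ state]
For even $n$, the state $W_n$ satisfies Eq.~\eqref{eq:W} with $t=n$ and $z=n^{-1/2}$. Lemma~\ref{lem:W} gives $R(W_n)\ge2^{\Omega(n)}$. Yet every Clifford image of $W_n$ is a sum of only $n$ stabilizer states. Exact RBMs can thus be exponentially larger than stabilizer decompositions.
\end{Example}

\section{Conclusions and Discussions}

We have shown that a state whose Clifford orbit has small exact RBMs, with parameter magnitudes counted in the size, is close to a stabilizer code state with few logical qubits. In this sense the family reached by the construction of Ref.~\cite{ZJWG} is nearly the largest possible.

This limits the proposal to embed code operations in the RBM framework. A superposition of polynomially many vectors from a stabilizer basis can be propagated through Clifford gates and Pauli measurements in polynomial time, once its expansion is given~\cite{Yoder}. By Theorem~\ref{thm:main}(a), every input on which exact RBMs remain of polynomial size under all these operations has such an expansion, up to inverse polynomial error. RBMs may still be advantageous for restricted circuits or at lower accuracy.

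Three questions are left open.
\begin{enumerate}
\item We do not expect the exponent seven to be optimal. At a fixed distance from $\psi$, do $O(\log M)$ logical qubits suffice?
\item Our lower bounds need an error that is small compared with a power of $1/M$. Do superpolynomial bounds hold at constant fidelity?
\item Our notion of size includes the real parts of the parameters. Does a converse hold when only the number of neurons is bounded?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{CT} G. Carleo and M. Troyer, Science \textbf{355}, 602 (2017).
\bibitem{Deng} D.-L. Deng, X. Li, and S. Das Sarma, Phys. Rev. B \textbf{96}, 195145 (2017).
\bibitem{GD} X. Gao and L.-M. Duan, Nat. Commun. \textbf{8}, 662 (2017).
\bibitem{Jia} Z.-A. Jia, Y.-H. Zhang, Y.-C. Wu, L. Kong, G.-C. Guo, and G.-P. Guo, Phys. Rev. A \textbf{99}, 012307 (2019).
\bibitem{ZJWG} Y.-H. Zhang, Z. Jia, Y.-C. Wu, and G.-C. Guo, \emph{An efficient algorithmic way to construct Boltzmann machine representations for arbitrary stabilizer code}, arXiv:1809.08631.
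\bibitem{LGD} S. Lu, X. Gao, and L.-M. Duan, Phys. Rev. B \textbf{99}, 155136 (2019).
\bibitem{PC} M. Y. Pei and S. R. Clark, J. Phys. A \textbf{54}, 405304 (2021).
\bibitem{CYC} P. Chen, B. Yan, and S. X. Cui, arXiv:2407.01451.
\bibitem{JBC} B. J\'onsson, B. Bauer, and G. Carleo, arXiv:1808.05232.
\bibitem{Martens} J. Martens, A. Chattopadhyay, T. Pitassi, and R. Zemel, \emph{On the representational efficiency of restricted Boltzmann machines}, Adv. Neural Inf. Process. Syst. \textbf{26} (2013).
\bibitem{Wang} T. Wang, arXiv:2604.03294.
\bibitem{Paul} N. Paul, K. Chen, J. K. Jiang, H. Zhao, and D. Luo, arXiv:2610.00505.
\bibitem{Keeble} J. W. T. Keeble, A. Lovato, and C. E. P. Robin, arXiv:2603.28646.
\bibitem{ElRey} J. P. d'El-Rey, R. O. Vallejos, and F. de Melo, arXiv:2605.28986.
\bibitem{Sini} A. Sinibaldi, A. F. Mello, M. Collura, and G. Carleo, arXiv:2502.09725.
\bibitem{NC} M. A. Nielsen and I. L. Chuang, \emph{Quantum Computation and Quantum Information} (Cambridge University Press, 2010), Sec.~10.5.
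\bibitem{BCHK} M. Beverland, E. Campbell, M. Howard, and V. Kliuchnikov, Quantum Sci. Technol. \textbf{5}, 035009 (2020).
\bibitem{LOH} L. Leone, S. F. E. Oliviero, and A. Hamma, Phys. Rev. Lett. \textbf{128}, 050402 (2022).
\bibitem{Webb} Z. Webb, Quantum Inf. Comput. \textbf{16}, 1379 (2016).
\bibitem{Zhu} H. Zhu, Phys. Rev. A \textbf{96}, 062336 (2017).
\bibitem{ABD} S. Arunachalam, S. Bravyi, and A. Dutt, \emph{A note on polynomial-time tolerant testing stabilizer states}, arXiv:2410.22220.
\bibitem{BDH} Z. Bao, P. van Dordrecht, and J. Helsen, arXiv:2410.21811.
\bibitem{GGMT} W. T. Gowers, B. Green, F. Manners, and T. Tao, \emph{On a conjecture of Marton}, Ann. of Math. \textbf{201}, 515 (2025).
\bibitem{Hajnal} A. Hajnal, W. Maass, P. Pudl\'ak, M. Szegedy, and G. Tur\'an, J. Comput. Syst. Sci. \textbf{46}, 129 (1993).
\bibitem{VV} L. G. Valiant and V. V. Vazirani, Theor. Comput. Sci. \textbf{47}, 85 (1986).
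\bibitem{NN} P. Nelson and S. Norin, \emph{The smallest matroids with no large independent flat}, Electron. J. Combin. \textbf{28} (2021).
\bibitem{Yoder} T. J. Yoder, \emph{A generalization of the stabilizer formalism for simulating arbitrary quantum circuits}, manuscript (2012).
\end{thebibliography}

\end{document}
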